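# Fast Projection onto Bregman Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an algorithm for projecting a query $q$ onto a Bregman ball with center $\mu$, the step on which search in a Bregman ball tree depends. Cayton (2008) does this in $O(\log 1/\epsilon)$ iterations, assuming a bound on a Hessian. Our algorithm works in exact arithmetic and returns a point of the ball with certified error $\epsilon\,d_f(\mu,q)$. It takes $O(\log\log 1/\epsilon)$ iterations when the conjugate of the base function has a log-convex second derivative along lines. This covers the KL-divergence on the positive orthant and the Itakura–Saito divergence. It takes $O(\log(2+H)+\log\log1/\epsilon)$ iterations for any exponential family, where $H$ is the Chernoff information between $q$ and $\mu$. For every Legendre base function it takes at most $\log_2(1/\epsilon)+O(\log\log 1/\epsilon)$. All constants are absolute. When the base function is a black box, the algorithm is optimal up to a constant factor on each of the three classes (for exponential families, among deterministic algorithms). For the two divergences named above, in dimension $D$, a refinement reaches any inverse-polynomial accuracy in $O(D)$ real operations.

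## 1. Introduction

Nearest neighbor search under a Bregman divergence $d_f$ can be carried out with a tree whose nodes are Bregman balls. Given a query $q$ and a ball with center $\mu$ and radius $R$, the search has to find out how close the ball comes to the query:

$$V=\min\{d_f(x,q)\ :\ d_f(x,\mu)\le R\}.\tag{P}$$

This problem arises at every node that is considered for pruning.

For the $\ell_2^2$ distance, (P) has a closed-form solution. For other divergences, Cayton (2008, Theorem 5) showed that bisection along a curve attains error $\epsilon+O(\epsilon^2)$ in $O(\log1/\epsilon)$ iterations, provided the Hessian of the conjugate $f^*$ is bounded near the solution. Classical root finders are faster once they are close to a smooth simple root. How close they must be depends on ratios of derivatives, however, and for the KL-divergence these ratios are unbounded over the possible inputs.

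This paper gives faster bounds that are free of such quantities. We measure error in units of $A=d_f(\mu,q)$, the value of the trivial solution $x=\mu$. Some unit is needed because $f$ can be rescaled; for an absolute error $\epsilon_0$, take $\epsilon=\epsilon_0/A$. A single algorithm finds a feasible point with certified error $\epsilon A$ in

- $\log_2(1/\epsilon)+O(\log\log1/\epsilon)$ iterations for every Legendre $f$, with no Hessian assumption;
- $O(\log\log1/\epsilon)$ iterations if $f^*$ has a log-convex second derivative along lines, as it does for all four base functions listed by Cayton;
- $O(\log(2+H)+\log\log1/\epsilon)$ iterations if $f^*$ is the log-partition function of an exponential family, where $H$ is the Chernoff information.

The constants do not depend on $f$, $q$, $\mu$, $R$ or the dimension (Theorem 6). The reason for the last two bounds is that curvature can change quickly only where it is exponentially small, and such regions contribute almost nothing to $V$.

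With black-box access to $f$, the algorithm is optimal up to a constant factor on each class (Theorem 13). The first two lower bounds hold for randomized algorithms and the third for deterministic ones. In particular, a bounded Hessian alone does not permit a worst-case bound better than Cayton's.

An explicit formula for $f$ allows a further improvement. For the KL-divergence on the orthant and the Itakura–Saito divergence, we reduce the total work from $O(D\log1/\epsilon)$ to $O(D\log(2+\log_D1/\epsilon))$ real operations (Theorem 9). When $\epsilon\ge D^{-O(1)}$, a projection thus costs a constant number of divergence evaluations, as it does for $\ell_2^2$.

## 2. Background

This section fixes notation and reviews earlier work on (P) and on root finding.

### 2.1. Bregman Divergences

Throughout, $f$ is a Legendre function on $\mathbb R^D$, and

$$d_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$$

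is its divergence (Bregman, 1967). The conjugate $f^*$ is also Legendre, and $\nabla f$ is a homeomorphism between the interiors of the two domains, with inverse $\nabla f^*$ (Rockafellar, 1970, Theorem 26.5). For a point $x$ we write $x'=\nabla f(x)$, so that $d_f(x,y)=d_{f^*}(y',x')$. The points $q,\mu$ are interior, and $0<R<d_f(q,\mu)$, since otherwise (P) is trivial.

Cayton (2008) reduced (P) to a search along the curve

$$x_\theta=\nabla f^*(\theta\mu'+(1-\theta)q'),\qquad 0\le\theta\le1.$$

Let $\varphi(\theta)=f^*(\theta\mu'+(1-\theta)q')$. Then

$$\begin{aligned}a(\theta)&\equiv d_f(x_\theta,q)=\varphi(0)-\varphi(\theta)+\theta\varphi'(\theta),\\ b(\theta)&\equiv d_f(x_\theta,\mu)=\varphi(1)-\varphi(\theta)-(1-\theta)\varphi'(\theta).\end{aligned}\tag{1}$$

When $\varphi''$ exists, $a'=\theta\varphi''$ and $b'=-(1-\theta)\varphi''$.

The gradient of $(1-\theta)d_f(\cdot,q)+\theta d_f(\cdot,\mu)$ vanishes at $x_\theta$, which is therefore its unique minimizer. Call the minimum $J(\theta)$. Comparing $x_\theta$ with $\mu$ gives

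$$J(\theta)=(1-\theta)\varphi(0)+\theta\varphi(1)-\varphi(\theta)\le(1-\theta)A.\tag{2}$$

Comparing it with the points of the ball gives Cayton's dual bound, for $\theta<1$:

$$\mathcal L_\theta\equiv\frac{J(\theta)-\theta R}{1-\theta}\le V.\tag{3}$$

By continuity some $\theta\in(0,1)$ has $b(\theta)=R$, and there $\mathcal L_\theta=a(\theta)=V$.

Our sharper bounds apply to two classes of divergences.

**Definition 1.** *The function $f$ has* log-convex curvature *if, for all $q\ne\mu$, $\varphi$ is $C^3$, $\varphi''>0$, and $\ln\varphi''$ is convex. It* comes from an exponential family *if $f^*(y)=\ln\int e^{\langle y,\xi\rangle}\nu(d\xi)$ for a positive measure $\nu$. In that case $H=\max_\theta J(\theta)$ is the* Chernoff information.

Sums of log-convex functions are log-convex, so all the divergences in Table 1 belong to the first class.

*Table 1. Some divergences with log-convex curvature.*

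| | $f(x)$ | $\varphi''(\theta)$ |
|---|---|---|
| $\ell_2^2$, Mahalanobis | $\frac12x^\top Qx$ | $(\mu-q)^\top Q(\mu-q)$ |
| KL on the orthant | $\sum x_i\ln x_i$ | $\sum q_i^{1-\theta}\mu_i^\theta\ln^2(\mu_i/q_i)$ |
| Itakura–Saito | $-\sum\ln x_i$ | $\sum(q_i-\mu_i)^2/((1-\theta)\mu_i+\theta q_i)^2$ |

The second class contains the regular Bregman divergences of Banerjee et al. (2005). One example is the KL-divergence with the ball restricted to the simplex. By (3), $H\le\max(V,R)$.

### 2.2. Projection and Root Finding

Bisection along the curve $x_\theta$ is also used for Bregman range search (Cayton, 2009) and vantage point trees (Nielsen et al., 2009). Abdullah et al. (2012) analyze a one-dimensional version, with a bound that is logarithmic in the accuracy and in two condition numbers. Ho et al. (2022) obtain a logarithmic bound for a related KL projection. Pham and Wagner (2025) avoid (P) for decomposable divergences by using boxes in place of balls.

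For a fixed smooth equation with a simple root, $O(\log\log1/\epsilon)$ convergence is classical. Ye (1994) and Potra (1994) obtain global bounds of this order under growth conditions on derivatives. Wang et al. (2026) determine minimax rates for concave equations whose slopes are bounded away from zero and infinity. Our function $b$ need not be convex or concave, and its slope has no uniform bounds. Analyses based on generalized self-concordance (Bach, 2010; Sun & Tran-Dinh, 2019) depend on a bound such as $|\varphi'''|\le M\varphi''$, where for KL the constant can be as large as $\max_i|\ln(\mu_i/q_i)|$. The closest relative we know of our Claim 4 is due to Liu et al. (2024), who prove self-concordance bounds for exponential families with subexponential tails.

The components of our algorithm are known. Bisection on a logarithmic scale appears in Ye (1994). Testing a short interval around the secant point is the idea of quadratic interval refinement (Abbott, 2014). Oliveira and Takahashi (2020) combine interpolation with the worst-case guarantee of bisection. Our lower bounds use resisting oracles (Nemirovski & Yudin, 1983) and perturbations that vanish at earlier queries (Brent et al., 1973). What is new here is the uniform analysis of (P), the matching hard instances, and the linear-time algorithm.

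## 3. Bracketing the Projection

This section describes the algorithm. Fix $0<\epsilon\le1/16$ and let $L=\ln(1/\epsilon)$.

**Definition 2.** *An $\epsilon$-projection is a point $z$ with $d_f(z,\mu)\le R$, together with a number $\ell$ such that $\ell\le V\le d_f(z,q)\le\ell+\epsilon A$.*

We parametrize the curve by $u\in\mathbb R$, where

$$\frac{\theta}{1-\theta}=\frac AR\,e^u.$$

Write $x(u)=x_\theta$, $\alpha(u)=a(\theta)/A$, $\beta(u)=b(\theta)/R$ and $\mathcal L(u)=\mathcal L_\theta$. Then $x(u)$ uniquely minimizes $d_f(\cdot,q)/A+e^ud_f(\cdot,\mu)/R$, and (2) and (3) become

$$\alpha(u)+e^u\beta(u)\le1,\tag{4}$$

$$\mathcal L(u)=A\big(\alpha(u)+e^u(\beta(u)-1)\big)\le V.\tag{5}$$

A *probe* at $u$ computes $x(u)$, $\alpha(u)$ and $\beta(u)$. Since $d_f(x,q)-d_f(x,\mu)$ is affine in $x$, a probe costs one gradient evaluation, one divergence evaluation and one inner product.

Only the range $-L\le u\le0$ matters. Indeed, $\beta(0)\le1$ by (4). If also $\beta(-L)\le1$, then $x(-L)$ and $\mathcal L(-L)$ form an $\epsilon$-projection by (5).

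Call $[l,r]$ a *bracket* if $\beta(l)>1\ge\beta(r)$. For a bracket, put

$$h=r-l,\qquad\Delta\alpha=\alpha(r)-\alpha(l),\qquad\Delta\beta=\beta(l)-\beta(r),\qquad p=\frac{\beta(l)-1}{\Delta\beta}\in(0,1].$$

**Claim 3.** *The function $\alpha$ is strictly increasing and $\beta$ is strictly decreasing. If a bracket has $h\,\Delta\alpha\le\epsilon$, then $z=(1-p)x(l)+p\,x(r)$ and $\mathcal L(l)$ form an $\epsilon$-projection.*

*Proof.* For any $l<r$, the minimizing properties of the distinct points $x(l)$ and $x(r)$ give $e^l\Delta\beta<\Delta\alpha<e^r\Delta\beta$. Hence both differences are positive.

A divergence is convex in its first argument, so $d_f(z,\mu)\le R$ and $d_f(z,q)\le A(\alpha(l)+p\Delta\alpha)$. Also $\mathcal L(l)=A(\alpha(l)+pe^l\Delta\beta)$. Therefore

$$\frac{d_f(z,q)-\mathcal L(l)}A\le p(\Delta\alpha-e^l\Delta\beta)\le(1-e^{-h})\Delta\alpha\le h\,\Delta\alpha.\qquad\square$$

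Let $u_*$ be the unique solution of $\beta(u)=1$. To *cut* a bracket at a point $u\in(l,r)$, probe $u$, and then replace $l$ by $u$ if $\beta(u)>1$ and $r$ by $u$ otherwise. A cut outside $(l,r)$ does nothing.

Algorithm 1 repeatedly tries to shrink the width from $h$ to $h^{3/2}$ with two cuts around the secant point. When this fails, it makes up the difference by bisection.

**Algorithm 1** Project

1. Probe $-L$. If $\beta(-L)\le1$, return $x(-L)$ and $\mathcal L(-L)$.
2. Probe $0$. Set $[l,r]=[-L,0]$ and $\tau=1/2$.
3. While $h\,\Delta\alpha>\epsilon$, do one of the following.
   - *Bisection step.* If $h>\tau$, cut at $(l+r)/2$.
   - *Secant step.* Otherwise set $\tau=h^{3/2}$ and $\hat u=l+ph$. Cut at $\hat u-\tau/2$ and then at $\hat u+\tau/2$.
4. Return $(1-p)x(l)+p\,x(r)$ and $\mathcal L(l)$.

## 4. Counting the Probes

Consider first the $\ell_2^2$ case. There $\varphi''$ is constant, so $b(\theta)=A(1-\theta)^2$ and interpolation is accurate. For other divergences $\varphi''$ may change by an arbitrarily large factor over a short interval. We show that, for the classes of Definition 1, it cannot do so in a bracket on which the algorithm is still working.

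Assume that $f$ is in one of these classes. Put $\Lambda=0$ for log-convex curvature and $\Lambda=H$ for an exponential family. Since $d\theta/du=\theta(1-\theta)$, we have

$$w(u)\equiv\alpha'(u)=\frac{\theta^2(1-\theta)\varphi''(\theta)}A,\qquad\rho(u)\equiv-\beta'(u)=e^{-u}w(u).\tag{6}$$

**Claim 4.** *For every $u$, $w\le8e^\Lambda$ and $|(\ln w)'|\le7+2\Lambda+2\ln(1/w)$.*

*Proof.* Fix $\theta\in(0,1)$ and define

$$G(y)=\varphi\big(\theta+\theta(1-\theta)y\big)-\varphi(\theta)-\theta(1-\theta)\varphi'(\theta)y.$$

This function is convex, with $G(0)=G'(0)=0$ and $G''(0)=(1-\theta)Aw$. By (1), $G(-1/(1-\theta))=a(\theta)$ and $G(1/\theta)=b(\theta)$. Convexity then gives

$$G(-1)+G(1)\le(1-\theta)a(\theta)+\theta b(\theta)=J(\theta).$$

For log-convex curvature, let $E=G$. For an exponential family, let $E=e^G-1$. In the latter case $e^G$ is the moment generating function of a nonconstant random variable $X$. Thus $E''(y)=\mathbb E[X^2e^{yX}]$ is positive, and it is log-convex by Hölder's inequality.

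In both cases, therefore, $E''$ is log-convex, and $E$ agrees with $G$ to third order at $0$. With $\zeta=G'''(0)/G''(0)$, we get $E''(y)\ge G''(0)e^{\zeta y}$. Hence

$$E(-1)+E(1)=\int_{-1}^1(1-|y|)E''(y)\,dy\ \ge\ \tfrac18(1-\theta)Aw\,e^{|\zeta|/2},$$

where we kept only $[1/2,1]$ or $[-1,-1/2]$, according to the sign of $\zeta$.

The left side is at most $J$ in the first case. In the second it is at most $e^J-1\le Je^J$, because $G\ge0$. By (2), it is at most $(1-\theta)Ae^\Lambda$ in both. We conclude that

$$w\,e^{|\zeta|/2}\le8e^\Lambda.$$

Finally, (6) gives $(\ln w)'=2-3\theta+\zeta$, and $2+2\ln8<7$. $\square$

Let $M=1+e\,(7+2\Lambda+2L)$. The algorithm does not need to know this number.

**Claim 5.** *A secant step that starts with width $h\le1/(4M^2)$ ends with width at most $h^{3/2}$.*

*Proof.* The loop condition holds, so some $u_0$ in the bracket has $w(u_0)=\Delta\alpha/h>\epsilon/h^2>\epsilon$. By Claim 4, the function $F=7+2\Lambda+2\ln(1/w)$ is positive and satisfies $|F'|\le2F$. As $h\le1/2$, we get $F\le eF(u_0)\le M-1$ on the bracket. So $\ln\rho$ is $M$-Lipschitz there.

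Put $p_*=(u_*-l)/h$. Since $p=\int_l^{u_*}\rho\big/\int_l^r\rho$, the quotient $p/p_*$ is a ratio of two averages of $\rho$. It therefore lies in $[e^{-Mh},e^{Mh}]$. Both $p$ and $p_*$ are in $(0,1]$, so $|p-p_*|\le1-e^{-Mh}<Mh$. Thus

$$|\hat u-u_*|<Mh^2\le h^{3/2}/2,$$

and the two cuts fall on opposite sides of $u_*$. $\square$

These claims combine to give the main result.

**Theorem 6.** *For every Legendre $f$ and every $0<\epsilon\le1/16$, Algorithm 1 returns an $\epsilon$-projection. The number of probes is at most*

*(a) $\log_2(1/\epsilon)+O(\log\log1/\epsilon)$ in all cases;*

*(b) $O(\log\log1/\epsilon)$ if $f$ has log-convex curvature;*

*(c) $O(\log(2+H)+\log\log1/\epsilon)$ if $f$ comes from an exponential family.*

*The implied constants are absolute.*

*Proof.* Correctness follows from Claim 3. By (4), $\Delta\alpha\le1$, so the loop runs only while $h>\epsilon$. The $j$th secant step starts with $h\le2^{-(3/2)^{j-1}}$. Hence there are at most $1+\log_{3/2}\log_2(1/\epsilon)$ secant steps. Each bisection step halves a width that was initially $L$, so there are at most $1+\log_2(L/\epsilon)$ of them. This proves (a), without using Claims 4 and 5.

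For (b) and (c), consider a bisection step. Either $\tau$ still equals $1/2$, or the latest secant step left the width above $\tau$. In the second case, Claim 5 shows that this secant step started with width above $1/(4M^2)$. In either case $h>\tau>(2M)^{-3}$. So there are at most $1+\log_2(8M^3L)=O(\log(\Lambda+L))$ bisection steps. $\square$

### 4.1. Stopping Early

A tree search only needs to compare $V$ with the divergence $T$ of its current candidate. For this task the unit $A$ can be removed as well.

**Corollary 7.** *Let $f$ have log-convex curvature, let $T>0$, and let $0<\delta\le1/16$. With $O(\log\log1/\delta)$ probes one can either certify that $V\ge T$, or find a point $z$ with $d_f(z,q)\le(1+\delta)T$ and $d_f(z,\mu)\le(1+\delta)R$. The implied constant is absolute.*

*Proof.* Define $u,\alpha,\beta$ with $S=(1+1/\delta)T$ in place of $A$, and probe $r_0=-\ln(1+\delta)$. If $\mathcal L(r_0)\ge T$, we are done. Otherwise, since $T/S=1-e^{r_0}$, we have $\alpha(r_0)+e^{r_0}\beta(r_0)<1$.

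If $\beta(r_0)>1$, this gives $\alpha(r_0)<T/S$ and $\beta(r_0)<1+\delta$, so we may take $z=x(r_0)$.

Suppose $\beta(r_0)\le1$. The minimizing property of $x(u)$ gives (4) for all $u\le r_0$. The proof of Theorem 6 used the value of $A$ only through (4), or equivalently (2), on the initial bracket. So we may run Algorithm 1 with right endpoint $r_0$ and $\epsilon=\delta^2/2$. It returns a feasible $z$ and a number $\ell\le V$ with $d_f(z,q)\le\ell+\epsilon S\le\ell+\delta T$. Either $\ell\ge T$, or $z$ is as required. $\square$

A search that prunes only on the first outcome remains exact.

## 5. KL and Itakura–Saito in Linear Time

For these two divergences a probe takes $O(D)$ operations. We can save most of the probes by first merging coordinates that behave alike. In this section an operation is an arithmetic operation, comparison, exponential or logarithm on real numbers, or the rounding of a number of size $O(D)$ to an integer for use as an array index.

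Suppose for now that $D$ exceeds a large absolute constant and that

$$\ln D\le L\le D^{1/20}.\tag{7}$$

Put $\eta=D^{-1/3}$, and let $\bar\rho=\max(\rho,\epsilon^2)$ on $[-L,0]$. By Claim 4, $\epsilon^2\le\bar\rho\le8/\epsilon$. Wherever $\rho>\epsilon^2$ we have $w>\epsilon^3$, so the same claim shows that $\ln\bar\rho$ is $O(L)$-Lipschitz.

**Claim 8.** *Under (7), for KL on the orthant or Itakura–Saito, $O(D)$ operations suffice to compute a step function $\tilde\rho$ with $O(L^2/\eta)$ steps such that $\tilde\rho=(1\pm O(\eta))\bar\rho$ on $[-L,0]$.*

*Proof.* By the Lipschitz bound, it is enough to estimate $\rho$ to within $O(\eta)\bar\rho$ on a grid of spacing $\eta/L$, and then take the maximum with $\epsilon^2$.

Discard the coordinates with $q_i=\mu_i$. By Table 1, $\varphi''=\sum g_i$ with $g_i(\theta)=\omega_ik(\gamma_is)$. Here $s=\theta$ if $q_i>\mu_i$, and $s=1-\theta$ otherwise. The other quantities are:

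- for KL, $k(z)=e^{-z}$, $\gamma_i=|\ln(\mu_i/q_i)|$ and $\omega_i=\gamma_i^2\max(q_i,\mu_i)$;
- for Itakura–Saito, $k(z)=(1+z)^{-2}$, $\gamma_i=\max(q_i/\mu_i,\mu_i/q_i)-1$ and $\omega_i=\gamma_i^2$.

Treat the two choices of $s$ separately. Since $|d\ln s/du|\le1$, the variable $s$ ranges over an interval $[s_0,s_1]$ with $s_1/s_0\le e^L$. Modify each term as follows.

1. If $\gamma_is_1<\eta$, replace $\gamma_i$ by $0$ inside $k$.
2. If $\gamma_is_0>8L/\eta$, replace $g_i$ by $0$ for KL, and by $s^{-2}$ for Itakura–Saito.
3. Otherwise round $\gamma_i$ up, inside $k$, to the form $(\eta/s_1)e^{j\eta/L}$ with $j$ an integer. By (7), $0\le j=O(L^2/\eta)$.

Adding up the weights of like terms leaves $O(L^2/\eta)$ terms. Forming them and evaluating them on the grid takes $O(D+L^4/\eta^2)=O(D)$ operations.

For Itakura–Saito, each term changes by a factor $1\pm O(\eta)$. For KL, the same is true of the terms with $\gamma_is\le8L$, and every other term is replaced by a number in $[0,g_i]$.

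To bound those other terms, write $A=a(1)=\sum A_i$ with $A_i=\int_0^1t\,g_i(t)\,dt$. Restrict this integral to $[0,\theta/2]$ if $s=\theta$, and to $[(1+\theta)/2,1]$ otherwise. On that interval $g_i(t)\ge g_i(\theta)e^{\gamma_is/2}$, so

$$\theta^2(1-\theta)g_i(\theta)\le8A_ie^{-\gamma_is/2}.$$

By (6), the terms with $\gamma_is>8L$ contribute at most $8e^Le^{-4L}=8\epsilon^3\le8\eta\bar\rho$ to $\rho$. $\square$

A relative approximation of $\rho$ locates $u_*$ well only on an interval where $\rho$ does not vary too much. Log-convexity lets us find such an interval with few probes.

**Theorem 9.** *For the KL-divergence on the positive orthant and for the Itakura–Saito divergence, in dimension $D\ge2$, an $\epsilon$-projection can be computed in*

$$O\!\left(D\log\Big(2+\frac{\log1/\epsilon}{\log D}\Big)\right)$$

*operations, with an absolute implied constant.*

*Proof.* If $D$ is bounded or $L>D^{1/20}$, this follows from Theorem 6(b). Otherwise we may assume (7), after lowering $\epsilon$ to $1/D$ if necessary.

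We first show that $\ln\bar\rho$ has total variation $O(L)$. We have $\ln\rho=\ln\varphi''+\ln(\theta(1-\theta)^2/R)$, and the second term is $2$-Lipschitz in $u$. The first is convex in $\theta$, so $[-L,0]$ splits into at most two intervals on which it is monotone. On each of them, $\ln\bar\rho$ moves in the opposite direction by at most $2L$ in total. It also stays in a range of length $3L+\ln8$. The bound follows.

Compute $\tilde\rho$ and scan its steps from left to right. Start a new *piece* whenever $\tilde\rho$ differs from its value at the start of the current piece by a factor above $D^{1/24}$. Each new piece accounts for $\Omega(\ln D)$ of the variation of $\ln\bar\rho$, so there are $O(L/\ln D)$ pieces. On each piece, $\bar\rho$ varies by a factor $O(D^{1/12})$.

Carry out lines 1 and 2 of Algorithm 1, and then do binary search over the endpoints of the pieces. After $O(\log(2+L/\ln D))$ probes, the bracket $[l,r]$ is a single piece. If $h\,\Delta\alpha\le\epsilon$, stop by Claim 3. Otherwise $\rho\ge w>\epsilon/L^2$ at some point of the piece. Then $\bar\rho=\Omega(\epsilon L^{-2}D^{-1/12})$ throughout the piece. This exceeds $\epsilon^2$ by (7), so $\rho=\bar\rho$ there.

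Find $\hat u\in[l,r]$ with $\int_l^{\hat u}\tilde\rho=\beta(l)-1$, taking $\hat u=r$ if there is none. Since $\beta(l)-1=\int_l^{u_*}\rho$,

$$\Big|\int_{u_*}^{\hat u}\tilde\rho\,\Big|\le\int_l^{u_*}|\rho-\tilde\rho|=O(\eta L)\max_{[l,r]}\rho.$$

Hence $|\hat u-u_*|=O(\eta LD^{1/12})=O(D^{-1/5})$. Two cuts at $\hat u\pm D^{-1/6}/2$ now leave a width of at most $D^{-1/6}$. This is below $1/(4M^2)$, because $M=O(L)$.

Finish with lines 3 and 4. By Claim 5, only secant steps occur, and there are at most $1+\log_{3/2}(6L/\ln D)$ of them. $\square$

## 6. Lower Bounds

In this section $f$ is a black box. An algorithm is given $q,\mu,R$ and $\epsilon$. In one *call* it obtains the value and gradient of either $f$ or $f^*$ at any point it chooses, on or off the curve $x_\theta$. It *succeeds* if it outputs a number within $\epsilon A$ of $V$. Algorithm 1 does this with $O(1)$ calls per probe. All the hard instances have $D=2$, and $\epsilon$ is taken below an absolute constant.

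### 6.1. Bounded and Log-Convex Curvature

**Claim 10.** *A randomized algorithm with success probability $2/3$ needs $\Omega(\log1/\epsilon)$ calls on smooth instances with $\frac12I\preceq\nabla^2f^*\preceq2I$. It needs $\Omega(\log\log1/\epsilon)$ calls on instances with log-convex curvature.*

*Proof.* Take $f^*(y)=\psi(y_1)+y_2^2/2$, $q'=(0,0)$ and $\mu'=(1,1)$, so that $\varphi(t)=\psi(t)+t^2/2$. For the first statement let $\psi_0(t)=t^2/2$ and $m=1$. For the second let $\psi_0=\cosh$ and $m=3$. In both cases $1\le\psi_0''\le2$ on $[0,1]$. We write $a_k,b_k$ for the functions (1) that belong to $\psi_k$.

*Construction.* Fix a smooth function $\chi$ with compact support in $(-1,1)$ that equals $1$ on $[-1/2,1/2]$, and a small constant $\kappa$. Put

$$t_0=\tfrac12,\quad R=b_0(t_0),\quad\delta_0=\tfrac1{40},\quad c_k=\kappa\delta_k^m,\quad\delta_{k+1}=c_k/10,\quad I_k=[t_k-\delta_k,t_k+\delta_k].$$

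Given signs $\sigma_0,\dots,\sigma_n$, define for $k<n$

$$\psi_{k+1}(t)=\psi_k(t)+\sigma_kc_k(t-t_k)\,\chi\big((t-t_k)/\delta_k\big).$$

Assume inductively that $b_k(t_k)=R$ and that $\psi_k''=\psi_0''$ on $I_k\subseteq I_0$. On the middle half of $I_k$, (1) gives $b_{k+1}=b_k-\sigma_kc_k(1-t_k)$. So we obtain $b_{k+1}(t_{k+1})=R$ by defining $t_{k+1}$ through

$$\sigma_k\int_{t_{k+1}}^{t_k}\frac{1-t}{1-t_k}\big(1+\psi_0''(t)\big)\,dt=c_k.$$

On $I_0$ the fraction lies in $[8/9,9/8]$. Also $2\le1+\psi_0''\le3$ and $\psi_0''\le\frac23(1+\psi_0'')$. Consequently

$$\frac{c_k}4\le\sigma_k(t_k-t_{k+1})\le\frac{3c_k}5,\qquad\sigma_k\big(\psi_{k+1}'(t_{k+1})-\psi_k'(t_k)\big)\ge c_k-\frac23\cdot\frac98c_k=\frac{c_k}4.\tag{8}$$

Thus $I_{k+1}$ lies strictly inside the middle half of $I_k$, and the induction continues.

Let $K_k=\psi_k'(I_k)$. The interval $I_{k+1}$ has radius $c_k/10$, and $K_{k+1}$ is within $c_k/5$ of $\psi'_{k+1}(t_{k+1})$. By (8), the two choices of $\sigma_k$ give disjoint intervals $I_{k+1}$, and also disjoint intervals $K_{k+1}$.

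Finally, put $\xi=c_n\delta_n$ and $\psi=\psi_n+\sigma_n\xi\,\chi((t-t_n)/\delta_n)$. On the middle half of $I_n$ we have $a=a_n-\sigma_n\xi$ and $b=b_n-\sigma_n\xi$. The root of $b=R$ stays in that half and moves in the direction $-\sigma_n$. Since $a_n$ is increasing, the two choices of $\sigma_n$ give values of $V$ more than $2\xi$ apart.

*The instances are admissible.* The difference $\psi''-\psi_0''$ is a sum of terms with disjoint supports in $I_0$. Their derivatives of order $j\le m-1$ are $O(\kappa\delta_k^{m-1-j})=O(\kappa)$. When $m=1$ and $\kappa$ is small, this gives $\frac12\le\psi''\le2$. When $m=3$ it keeps $\ln\psi''$ convex, because $(\ln\cosh)''\ge1/4$ on $[0,1]$. Then $f$ has log-convex curvature, as sums preserve log-convexity. The inputs $q,\mu,R$ and the number $A\le3/2$ do not depend on the signs.

*Counting calls.* Choose the signs independently and uniformly. Say that a call *hits level $k$* if it is a call to $f^*$ with $y_1\in I_k$, or a call to $f$ with $x_1\in K_k$. Outside the interior of $I_k$ we have $\psi=\psi_k$. So $K_k=\psi'(I_k)$, the levels are nested, and the answer to a call that misses level $k$ depends only on $\sigma_0,\dots,\sigma_{k-1}$.

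At each call, reveal $\sigma_k$ for every level $k$ that is hit, in increasing order of $k$. The revealed signs determine the answer, and the others remain uniform. Given the earlier signs, the call hits level $k+1$ for at most one value of $\sigma_k$. Each call therefore reveals at most two new signs in expectation.

After $N$ calls, $\sigma_n$ has been revealed with probability at most $2N/(n+1)$. If $\epsilon A\le\xi$, the success probability is thus at most $\frac12+N/(n+1)$, which forces $N\ge(n+1)/6$. To finish, note that $\ln(1/\xi)$ is $O(n+1)$ when $m=1$ and $O(3^n)$ when $m=3$. $\square$

### 6.2. Exponential Families

Log-partition functions are analytic, so compactly supported perturbations are no longer available. We use perturbations that vanish at the earlier calls, and check that the underlying measure stays positive.

For a parameter $N\ge1$, let $f^*=\ln Z$, where

$$Z(y)=\int_{\mathbb R^2}e^{N\langle x,y\rangle}\nu(x)\,dx$$

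is the *transform* of a density $\nu$. Every density below lies between a Gaussian function and a finite sum of Gaussian functions. Hence $f^*$ is finite, smooth and strictly convex, it grows at least quadratically, and $\nabla f^*$ is a bijection of $\mathbb R^2$. We start from $Z_0(y)=e^{N|y|^2/2}$, with $q'=-e_1$, $\mu'=e_1$ and $R=N/2$. Then $A=2N$.

The answer to a call is determined by $Z$ and $\nabla Z$ at one point. For a call to $f^*$ this is the chosen point, and for a call to $f$ it is the preimage of the chosen point under $\nabla f^*$. We call these points, together with $\pm e_1$, *pinned*. If we add to $Z$ a function whose value and gradient vanish at all pinned points, then the input, the number $A$ and all earlier answers are unchanged. In particular $H\le2N$ throughout, by (2). Since $R=f^*(\mu')$, formula (3) with $t=2\theta-1$ gives

$$V=\frac N2-2\min_{|t|<1}\frac{f^*(te_1)}{1-t}.\tag{9}$$

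After $k$ calls, the adversary holds a function $Z_k$ and a disc $B_k$ that is centered at a point $t_ke_1$ and contains no pinned point. It prepares two candidates for $(Z_{k+1},B_{k+1})$, indexed by a sign $\sigma$. Both agree with $Z_k$ to first order at the pinned points, and they satisfy the following condition.

(S) The two discs $B_{k+1}$ are disjoint subsets of $B_k$, and their images under the respective maps $\nabla\ln Z_{k+1}$ are disjoint.

Whatever the next call is, one candidate has the new pinned point outside its disc. The adversary adopts that candidate.

**Claim 11.** *A deterministic algorithm needs $\Omega(\log\log1/\epsilon)$ calls on exponential-family instances with $H\le2$.*

*Proof.* Take $N=1$. Let $t_k$ be the minimizer in (9) for $Z_k$. It is the zero of

$$F(t)=f^*(te_1)+(1-t)\partial_1f^*(te_1),\qquad\text{where}\quad F'(t)=(1-t)\partial_1^2f^*(te_1)>0.$$

The disc $B_k$ has radius $\delta_k$, with $t_0=0$ and $\delta_0=1/4$. For a small constant $\kappa$, define

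$$Q_k(y)=\kappa^{(k+1)^2}\delta_k\,e^{|y|^2/4}\prod_{v\text{ pinned}}\frac{|y-v|^2}{1+|v|^2},\qquad Z_{k+1}=Z_k+\sigma(y_1-t_k+y_2)Q_k.$$

Below, $o(1)$ refers to $\kappa\to0$ and is uniform in $k$.

For a multi-index $j$, the function $y^je^{|y|^2/4}$ is the transform of $(-\partial)^je^{-|x|^2}/\pi$. By Cauchy's estimate on a unit polydisc, this derivative is $O(j!\,e^{-|x|^2/2})$. The product in $Q_k$ is a polynomial of degree at most $2k+4$, and its coefficients have absolute sum at most $4^{k+2}$. So all the perturbations together change the standard Gaussian density by a factor $1+o(1)$, even if a final $Q_n$ is subtracted. The density stays positive, and $\nabla^2f^*=I+o(1)$ on the unit disc.

Put $\xi_k=Q_k(t_ke_1)/Z_k(t_ke_1)$. At $t_ke_1$ each factor of the product lies in $(0,2]$, so $0<\xi_k=o(\delta_k)$. The step to $Z_{k+1}$ leaves $f^*(t_ke_1)$ unchanged and adds $\sigma\xi_k(1,1)$ to the gradient there. Hence $F(t_k)$ becomes $\sigma(1-t_k)\xi_k$, and

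$$t_{k+1}=t_k-\sigma\xi_k(1+o(1)),$$

$$\partial_2\ln Z_{k+1}(t_{k+1}e_1)=\partial_2\ln Z_k(t_ke_1)+\sigma\xi_k(1+o(1)).$$

Thus (S) holds with $\delta_{k+1}=\xi_k/2$. Moreover, $B_{k+1}$ is within $\delta_k/2$ of the center of $B_k$.

For $i\le k$, the point pinned by the $i$th call is therefore at distance at least $\delta_i/2$ from $t_ke_1$. Its factor in $Q_k(t_ke_1)$ is at least $\delta_i^2/20$, as one sees by treating $|v|\le2$ and $|v|>2$ separately. The factors for $\pm e_1$ are at least $1/4$. So

$$\ln(1/\delta_{k+1})\le O((k+1)^2)+3\sum_{i\le k}\ln(1/\delta_i),$$

which gives $\ln(1/\xi_n)=O(4^n)$.

After $n$ calls, both $Z_n$ and $Z_n-Q_n$ agree with all the answers. The second lowers $f^*(t_ne_1)$ by at least $\xi_n$, so by (9) it raises $V$ by at least $\xi_n$. Success on both instances requires $\xi_n\le2\epsilon A=4\epsilon$. $\square$

**Claim 12.** *There is an absolute constant $C$ with the following property. If $n\ge1$ and $\epsilon\le C^{-n}$, no deterministic algorithm with $n$ calls succeeds on all exponential-family instances with $H\le C^n$.*

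*Proof.* For a small constant $\kappa$, let $\delta_k=\kappa^{k+1}$ and $s_k=2^{-k}$. The disc $B_k$ has radius $40\delta_k$. Choose $N=e^{O(n)}$ so that

$$\sqrt N\,s_k\delta_k\ge100n\qquad\text{for all }k\le n+1.\tag{10}$$

Define the quadratics

$$\Psi_k(y)=\lambda_k(1-y_1)+m_ky_2+\tfrac12s_k|y-t_ke_1|^2,$$

where $\lambda_0=m_0=t_0=0$ and

$$\lambda_{k+1}=\lambda_k+s_k\delta_k^2,\qquad m_{k+1}=m_k+\sigma s_k\delta_k,\qquad t_{k+1}=t_k+\sigma\delta_k.$$

*Comparing consecutive quadratics.* Substitute $y=t_ke_1+\delta_kz$, subtract $\lambda_k(1-y_1)+m_ky_2$, and divide by $s_k\delta_k^2$. Then $\Psi_k$ becomes $|z|^2/2$, and $\Psi_{k+1}$ becomes

$$1-t_k-\delta_kz_1+\sigma z_2+\tfrac14|z-\sigma e_1|^2=\tfrac14|z|^2+\langle\omega,z\rangle+\omega_0,$$

with $|\omega|,|\omega_0|\le2$. We draw two conclusions.

First, the concentric doubled disc $2B_{k+1}$ is given by $|z-\sigma e_1|\le80\kappa$, so it lies in $B_k$. On it, the normalized difference $\Psi_{k+1}-\Psi_k$ is $\frac12+O(\kappa)>0$. By induction,

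$$\Psi_k=\max_{j\le k}\Psi_j\quad\text{on }2B_k.\tag{11}$$

Second, at $x=\nabla\Psi_{k+1}(y)$ the normalized difference of the conjugates is

$$\tfrac14|z|^2-\omega_0-\tfrac12|z/2+\omega|^2\ \ge\ \tfrac18|z|^2-|z|-4.$$

Therefore

$$\Psi_{k+1}^*(x)-\Psi_k^*(x)\ge s_k\delta_k^2|z|\qquad\text{if }|z|\ge20.\tag{12}$$

*The perturbation.* For a pinned point $v$, let $\hat v$ be the unit vector pointing from $t_ke_1$ toward $v$. Set

$$Z_{k+1}(y)=Z_k(y)+e^{N\Psi_{k+1}(y)}\prod_{v\text{ pinned}}\Big(1-e^{\sqrt N\langle\hat v,y-v\rangle}\Big)^2.$$

The function $e^{N\Psi_k}$ is the transform of the Gaussian $g_k=\frac N{2\pi s_k}e^{-N\Psi_k^*}$. Expanding the product shows that the added term is the transform of a signed combination $\tilde g_{k+1}$ of translates of $g_{k+1}$. At $x=\nabla\Psi_{k+1}(y)$, convexity of $\Psi_{k+1}^*$ gives $g_{k+1}(x-d)\le g_{k+1}(x)e^{N\langle d,y\rangle}$ for every shift $d$. Also $\langle\hat v,y-v\rangle\le\delta_k(|z|-40)$, because $v\notin B_k$. There are at most $n+2$ pinned points, so

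$$|\tilde g_{k+1}(x)-g_{k+1}(x)|\le g_{k+1}(x)\Big[\big(1+e^{\sqrt N\delta_k(|z|-40)}\big)^{2n+4}-1\Big].$$

If $|z|\le20$, the factor in square brackets is at most $1/4$ by (10). If $|z|\ge20$, then (12) and (10) bound the right side by

$$2g_k(x)\,e^{-Ns_k\delta_k^2|z|}\big(2e^{\sqrt N\delta_k|z|}\big)^{2n+4}\le g_k(x)/4.$$

So $|\tilde g_{k+1}-g_{k+1}|\le(g_k+g_{k+1})/4$ everywhere. Summing over the steps, the density of $Z_k$ lies between $\frac12\sum_{j\le k}g_j$ and $\frac32\sum_{j\le k}g_j$. It is positive, and for $k\le n+1$

$$-\ln2\le\ln Z_k-N\max_{j\le k}\Psi_j\le\ln(2n+4).\tag{13}$$

*Condition (S).* By (10), (11) and (13), the convex function

$$N^{-1}\ln Z_{k+1}(y)-\lambda_{k+1}(1-y_1)-m_{k+1}y_2$$

has absolute value $O(s_{k+1}\delta_{k+1}^2)$ on $2B_{k+1}$. Its gradient on $B_{k+1}$ is therefore $O(s_{k+1}\delta_{k+1})$. On that disc, then,

$$N^{-1}\partial_2\ln Z_{k+1}=m_k+(\sigma+O(\kappa))s_k\delta_k.$$

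For small $\kappa$ the two images are disjoint. So are the two discs, whose centers are $2\delta_k$ apart and whose radii are $40\kappa\delta_k$.

*The value.* For $Z_k$, the minimum in (9) is at most $N\lambda_k+2\ln(2n+4)$, by (11) and (13) at $t=t_k$. In the other direction, (13) gives

$$\ln Z_k(te_1)\ge N\lambda_k(1-t)+\tfrac12Ns_k(t-t_k)^2-\ln2.$$

For $t>1/2$ the quadratic term exceeds $\ln2$. So the minimum is at least $N\lambda_k-2\ln2$.

After $n$ calls, $Z_n$ and either candidate for $Z_{n+1}$ agree with all the answers. By these estimates and (10), their values of $V$ differ by at least $Ns_n\delta_n^2$. Success on both requires $Ns_n\delta_n^2\le2\epsilon A=4\epsilon N$, that is, $\epsilon\ge2^{-n-2}\kappa^{2n+2}$. Since $H\le2N=e^{O(n)}$, the claim follows. $\square$

Combining Claims 10–12 with Theorem 6 determines the complexity of each class. For exponential families, the upper bound is the smaller of parts (a) and (c).

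**Theorem 13.** *Let $f$ be given as a black box, and let $\epsilon$ be sufficiently small. The worst-case number of calls needed to estimate $V$ to within $\epsilon A$, or to find an $\epsilon$-projection, is*

*(a) $\Theta(\log1/\epsilon)$ for Legendre $f$, even if $\frac12I\preceq\nabla^2f^*\preceq2I$;*

*(b) $\Theta(\log\log1/\epsilon)$ for $f$ with log-convex curvature;*

*(c) $\Theta\big(\min(\log H_0,\log1/\epsilon)+\log\log1/\epsilon\big)$ for exponential families with $H\le H_0$, where $H_0\ge2$.*

*Parts (a) and (b) hold for both deterministic and bounded-error randomized algorithms. Part (c) is for deterministic algorithms. Algorithm 1 attains all three bounds.*

## 7. Conclusion

We have shown that projection onto a Bregman ball takes $O(\log\log1/\epsilon)$ iterations, uniformly over all instances with log-convex curvature. For exponential families given as black boxes, the Chernoff information determines the additional worst-case cost for deterministic algorithms. For KL on the orthant and Itakura–Saito, inverse-polynomial accuracy takes linear time.

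These results concern the cost of one node of a tree, in exact arithmetic. They do not bound the number of nodes visited, and we have not measured running times. Several questions remain. What is the bit complexity of the projection? Does Theorem 13(c) hold for randomized algorithms? Can the linear-time bound be extended to KL balls restricted to the simplex?

## References

Abbott, J. (2014). Quadratic interval refinement for real roots. *ACM Communications in Computer Algebra*, *48*. arXiv:1203.1227.

Abdullah, A., Moeller, J., & Venkatasubramanian, S. (2012). Approximate Bregman near neighbors in sublinear time: Beyond the triangle inequality. *SoCG*. arXiv:1108.0835.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, *4*.

Banerjee, A., Merugu, S., Dhillon, I. S., & Ghosh, J. (2005). Clustering with Bregman divergences. *JMLR*, *6*.

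Bregman, L. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*, *7*.

Brent, R., Winograd, S., & Wolfe, P. (1973). Optimal iterative processes for root-finding. *Numerische Mathematik*, *20*.

Cayton, L. (2008). Fast nearest neighbor retrieval for Bregman divergences. *ICML*.

Cayton, L. (2009). Efficient Bregman range search. *NIPS*.

Ho, C. P., Petrik, M., & Wiesemann, W. (2022). Robust phi-divergence MDPs. arXiv:2205.14202.

Liu, S., Ayoub, A., Sentenac, F., Tan, X., & Szepesvári, C. (2024). Almost free: Self-concordance in natural exponential families and an application to bandits. *NeurIPS*.

Nemirovski, A., & Yudin, D. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Nielsen, F., Piro, P., & Barlaud, M. (2009). Bregman vantage point trees for efficient nearest neighbor queries. *ICME*.

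Oliveira, I. F. D., & Takahashi, R. H. C. (2020). An enhancement of the bisection method average performance preserving minmax optimality. *ACM Transactions on Mathematical Software*, *47*.

Pham, T., & Wagner, H. (2025). Fast Kd-trees for the Kullback–Leibler divergence and other decomposable Bregman divergences. *WADS*. arXiv:2502.13425.

Potra, F. A. (1994). Efficient hybrid algorithms for finding zeros of convex functions. *Journal of Complexity*, *10*.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.

Sun, T., & Tran-Dinh, Q. (2019). Generalized self-concordant functions: A recipe for Newton-type methods. *Mathematical Programming*, *178*. arXiv:1703.04599.

Wang, J., Chen, H., & Xia, Y. (2026). Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638.

Ye, Y. (1994). Combining binary search and Newton's method to compute real roots for a class of real functions. *Journal of Complexity*, *10*.
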